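\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,algorithm}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Sch}{\mathcal{S}}
\newcommand{\tow}{\mathrm{tow}}

\begin{document}

\title{Opacity of Discrete Event Systems with State Parameters:
A Data-Flow Dichotomy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Opacity is undecidable for extended finite automata whose states carry data,
and it becomes decidable when the state parameter is removed. We determine how
much of the state parameter can be kept. A \emph{data-flow scheme} prescribes
where values are stored, copied and combined, and which transitions may test the
state parameter, a test being allowed to read all of it. The guards, the update
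functions and any refinement of the finite control are left free. We give a
decidable condition on schemes, called \emph{confinement}, and prove a dichotomy.
For confined schemes, current-state, initial-state and infinite-step opacity are
decidable over every data structure with a decidable first-order theory. For each
other scheme, current-state and infinite-step opacity are undecidable over every
structure that can count, such as integer or real arithmetic. So is initial-state
opacity, once a visible shutdown event is added. Verification for confined schemes
is \textsc{Tower}-complete over infinite structures with an elementary theory.
The most permissive supervisor enforcing current-state opacity is computable for
these schemes when the supervisor and the intruder have the same observations.
\end{abstract}

\begin{IEEEkeywords}
Opacity, discrete event systems, extended finite automata, data flow,
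decidability, dichotomy
\end{IEEEkeywords}

\section{Introduction}

A discrete event system is \emph{opaque} if every observation produced by a secret
run can also be explained by a non-secret run \cite{bryans,yin}. For finite
automata this is an inclusion between regular languages. Protocols and services,
however, receive values from infinite domains, remember them, and use them in
later decisions.

Deng, Qiu and Yang \cite{dqy} model such systems by extended finite automata
(EFAs), in which both events and states have parameters. They prove that three
standard opacity properties are undecidable for EFAs. They decide the same
properties for event-parameters EFAs (EP-EFAs), which remember no data from one
transition to the next. They close by asking for a stronger parametric model with
decidable opacity, and for methods of enforcement.

Earlier positive results for automata with stored data follow two routes. The
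first restricts the predicates. Register automata compare values only for
equality \cite{kf}. Their inclusion problem is decidable with one register and
undecidable in general \cite{dl,nsv}. Symbolic register automata \cite{sra} add
arbitrary predicates on the current value, but still compare stored values only
for equality. The second route allows rich predicates and restricts the flow of
data. Feedback freedom \cite{ddv} and bounded lookback \cite{fmw,gggw} limit the
chains of dependencies inside one run, and thereby decide reachability and
linear-time properties.

Restrictions on single runs do not suffice for opacity. An intruder must rule out
\emph{all} non-secret runs, and so combines comparisons made by different runs.
Inclusion is undecidable even for extended symbolic automata, each run of which
tests disjoint windows of bounded length \cite{esfa}.

In this paper we follow the second route to its end. We describe a restriction on
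data flow by a finite \emph{scheme}, in which each guard may read either the whole
state parameter or none of it, and we classify all schemes. The contributions are
the following.
\begin{enumerate}
\item We define \emph{confined} schemes and show that confinement is decidable.
The main condition concerns a graph that superimposes the comparisons of all runs
having the same public labels.
\item For every single scheme that is not confined, current-state and
infinite-step opacity are undecidable over every structure that can count.
Initial-state opacity is undecidable after a shutdown event is added.
\item For confined schemes, all three properties are decidable over every
structure with a decidable first-order theory. Nondeterminism, silent transitions,
hidden inputs and computed updates are permitted. The key step is a cutoff
theorem: a leak can always be exhibited with a computable number of distinct
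values, although the intruder's state estimates may be arbitrarily large.
\item Verification is \textsc{Tower}-complete over infinite structures with an
elementary theory. We also compute the most permissive supervisor for
current-state opacity when it observes what the intruder observes.
\end{enumerate}
Thus, among the models defined by schemes, the question of \cite{dqy} has a best
answer over integer or real arithmetic. There is a largest model with decidable
current-state opacity, and its schemes can be recognized.

Two ingredients come from earlier work. The use of short dependency chains to
bound quantifier depth (Lemma~\ref{lem:small}) adapts \cite{ddv,fmw}. The use of
factorization forests \cite{simon} to obtain either a decomposition or long
definable paths appears in the study of well-quasi-ordered graph classes by Dumas
and Lopez \cite{dumas}. To our knowledge, the criterion across runs, the cutoff
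and the dichotomy are new.

Section II introduces the models. Section III formulates the problem and the
criterion. Section IV proves undecidability, Section V treats confined schemes,
and Section VI concludes.

\section{Parametric Models}

We write $[m:n]$ for $\{m,\ldots,n\}$. Data come from a first-order structure $\A$
with two distinct constants $0$ and $1$. \emph{Definable} means first-order
definable in $\A$. Definable sets may consist of tuples, and finite sets are coded
by tuples of $0$'s and $1$'s. The structure \emph{can count} if there is a
definable injection $s$ of its universe into itself such that
$0,s(0),s^2(0),\ldots$ are distinct. Presburger arithmetic, linear real arithmetic
and the real field can count and have decidable theories.

\begin{definition}\label{def:scheme}
A \emph{scheme} $\Sch=(P,P_0,\Gamma,V,\Delta)$ consists of finite sets of states,
initial states, public labels, \emph{fields} and transitions. The fields together
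form the state parameter. Besides a source and a target, a transition has:
\begin{itemize}
\item a label in $\Gamma\cup\{\epsilon\}$. Every transition reads a \emph{hidden
input} $z$. If its label is in $\Gamma$, it is \emph{observable} and also reads a
\emph{visible input} $x$;
\item a mode, which is either \emph{test} or \emph{blind};
\item for each $y\in V$, either a \emph{copy} $y\leftarrow y'$ with $y'\in V$
(possibly $y'=y$), or a \emph{computation} $y\leftarrow f(D)$, where $D$ is a set
of fields and inputs and $f$ is unspecified.
\end{itemize}
On an observable transition, $z\in D$ implies $x\in D$.
\end{definition}

The last convention reflects the fact that a guard can force $z$ to contain a copy
of $x$. A computation with $D=\varnothing$ is a reset.

\begin{definition}
An \emph{implementation} of $\Sch$ over $\A$ is an EFA $E$ with finite sets of
states $Q$, initial states $Q_0$ and transitions. These are mapped to $P$, $P_0$
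and $\Delta$ so that sources and targets are preserved. The map need not be
injective or surjective. Visible inputs, hidden inputs and fields range over
nonempty definable sets $X$, $Z$ and $Y$, and the fields have definable initial
values. Each transition inherits its label and its copies. It supplies a total
definable function for each computation, and a definable guard. The guard of a
test may read the inputs and all fields. The guard of a blind transition may read
only the inputs.
\end{definition}

A \emph{path} is a finite sequence of consecutive transitions from an initial
state. Its \emph{label} is the word $w\in\Gamma^*$ that it spells, and
$1,\ldots,|w|$ are its \emph{positions}. A \emph{run} is a path of $E$ with input
values that satisfy the guards. At each step the guard is evaluated first, and
then all fields are updated simultaneously. The \emph{observation} of a run is
$(w,d)$, where $d=d_1\ldots d_{|w|}$ lists its visible inputs.

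\begin{remark}
In \cite{dqy}, an event carries a tuple of parameters, and the intruder sees those
that satisfy a predicate $\vartheta$. Split each transition according to which
parameters satisfy $\vartheta$. Pack those into $x$ and the others into $z$, and
use the number of visible parameters as the label ($\epsilon$ if there are none).
An unknown initial parameter is loaded by a silent first transition. Erasing the
formulas then leaves a scheme. Conversely, our labels can be written into the
visible parameter, with $\vartheta$ distinguishing visible from hidden inputs.
Hence both our upper and our lower bounds apply to that observation model.
\end{remark}

\begin{example}\label{ex:server}
A server handles any number of sessions of the form
$\mathit{open}\;\mathit{offer}^*\,\mathit{query}^*\,\mathit{close}$.
It stores the parameter of \emph{open} in $y_1$. It tests offers against $y_1$
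until it nondeterministically selects one and stores it in $y_2$, and it reads the
remaining offers blindly. Every query is tested against $y_1$ and $y_2$, for
instance by the guard $(x-y_2)^2\le y_1$. The event \emph{close} blindly resets
both fields. The intruder sees the offers but not the selection, so the estimate
of $y_2$ can be an arbitrarily large finite set.
\end{example}

\section{Problem Formulation and Assumptions}

\subsection{Opacity Properties}

We make two assumptions.
\begin{itemize}
\item \textbf{\emph{Assumption 1}}: The secret is specified by sets
$Q_s,Q_{ns}\subseteq Q$ of secret and non-secret states. As in \cite{dqy}, they
need not cover $Q$.
\item \textbf{\emph{Assumption 2}}: The intruder knows $E$ and receives the
observation of the current run.
\end{itemize}

\begin{definition}
A \emph{leak} is the observation of some run ending in $Q_s$ and of no run ending
in $Q_{ns}$. The EFA is
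\begin{itemize}
\item \emph{current-state opaque} if it has no leak;
\item \emph{initial-state opaque}, for $Q_s,Q_{ns}\subseteq Q_0$, if every
observation of a run from $Q_s$ is that of a run from $Q_{ns}$;
\item \emph{infinite-step opaque} if, whenever a run visits $Q_s$ after exactly
$k$ observable transitions, some run with the same observation visits $Q_{ns}$
after exactly $k$ observable transitions.
\end{itemize}
\end{definition}

The \emph{opacity problem for $\Sch$ over $\A$} takes as input an implementation
of $\Sch$ together with $Q_s$ and $Q_{ns}$. Let $\Sch^{\#}$ be $\Sch$ with a
\emph{shutdown event}: a blind transition with a fresh label $\#$ from each state
to a new sink. The usual translations between opacity notions (compare \cite{wu})
can be carried out within a scheme.

\begin{lemma}\label{lem:notions}
Over any $\A$, initial-state and infinite-step opacity for $\Sch$ reduce to
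current-state opacity for $\Sch$. The latter reduces to infinite-step opacity for
$\Sch$ and to initial-state opacity for $\Sch^{\#}$.
\end{lemma}
\begin{IEEEproof}
For initial-state opacity, remember the initial state in the control. For
infinite-step opacity, add a phase in $\{0,s,ns\}$ to the control and a bit to the
visible input. In phase $0$, on starting in or entering a state of $Q_s$ or
$Q_{ns}$, the run may switch for good to phase $s$ or $ns$, respectively. The bit
must be $0$ in phase $0$ and $1$ otherwise, so the observation records $k$. Declare
phase $s$ secret and phase $ns$ non-secret.

Conversely, give each secret state a duplicate that has the same incoming
transitions and initial status but no outgoing transition. If only the duplicates
are secret, infinite-step opacity is the original current-state opacity. For
initial-state opacity, take two copies of $E$. Allow shutdown only from $Q_s$ in
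the first and only from $Q_{ns}$ in the second. Make the initial states of the
first copy secret and those of the second non-secret.
\end{IEEEproof}

\subsection{Confined Schemes}

Execute a path $\pi$ of $\Sch$ symbolically, with a new variable for each input.
Every field then holds a term. Inputs and initial values have depth $0$. A
computation has depth one more than its deepest argument (depth $1$ if it has
none), and a copy leaves the term unchanged.

A test \emph{sees} its own inputs and all inputs that occur in the fields just
before it. An input that has vanished from the fields never returns. Therefore the
tests that see a given input are consecutive among the tests of $\pi$.

\begin{definition}
The \emph{hidden graph} $H(\pi)$ has as vertices the hidden inputs seen by some
test. Two of them are adjacent if one test sees both.

A \emph{cluster} of $\pi$ is a class of the least equivalence relation on its
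tests that relates any two tests seeing a common hidden input. The \emph{scope} of
a cluster is the set of positions whose visible input is seen by one of its tests.

The \emph{comparison graph} $G(w)$ has vertex set $[1:|w|]$. Two distinct
positions are adjacent if they lie in the scope of one cluster of \emph{some} path
with label $w$.
\end{definition}

\begin{definition}
A \emph{relay of length $n$} in $w$ is a factorization of $w$ into $n$ nonempty
blocks, together with a walk in $G(w)$ from the first block to the last in which
every step stays in its block or moves to a neighboring block.
\end{definition}

\begin{definition}
A scheme is \emph{confined} if there is $b\ge1$ such that, for all paths $\pi$ and
words $w$:
\begin{itemize}
\item[] (C1) every term held in a field just before a test has depth at most $b$;
\item[] (C2) every induced path of $H(\pi)$ has at most $b$ vertices;
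\item[] (C3) every relay in $w$ has length at most $b$.
\end{itemize}
\end{definition}

Conditions (C1) and (C2) concern one path at a time. Condition (C3) concerns all
paths with the same label together.

\begin{example}
An EP-EFA has no fields, so its scheme is confined with $b=1$. Now hide the
boundaries of its tuples from the intruder. A transition with two parameters
becomes a transition that stores $x$, followed by a test that resets the field.
Suppose that the initial state has both a one-parameter loop and a two-parameter
loop. Each path compares only disjoint pairs, but different paths together link
every position to the next. Hence (C3) fails. This is the mechanism behind the
undecidability result of \cite{esfa}.
\end{example}

\begin{example}
In Example~\ref{ex:server}, edges of $G(w)$ join only differently labeled
positions of one session. A relay cannot leave a session, and it cannot cross
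three consecutive blocks that consist entirely of offers or entirely of queries.
The scheme is therefore confined, although $G(w)$ contains arbitrarily large
complete bipartite graphs. If offers and queries may alternate, then
$\mathit{open}\,(\mathit{offer}\;\mathit{query})^n$ has a relay of length $n$. If
instead $y_2$ stores a hidden input, the queries of a session form a clique. Both
variants violate (C3).
\end{example}

We use freely that monadic second-order logic (MSO) on finite words defines
exactly the regular languages, effectively \cite{buchi}, and that MSO can express
transitive closure.

\begin{lemma}\label{lem:regular}
Seeing, adjacency in $H(\pi)$, and membership in the scope of a common cluster are
effectively MSO-definable on paths. Adjacency in $G(w)$ is effectively
MSO-definable on $w$.
\end{lemma}
\begin{IEEEproof}
A finite automaton checks that a marked test sees a marked input by guessing the
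fields through which the input travels. The other two relations on paths are
definable from seeing. The words with two marked adjacent positions are obtained
from a regular set of marked paths by the morphism that replaces each transition
by its label.
\end{IEEEproof}

\begin{proposition}\label{pro:recognize}
It is decidable in elementary time whether a scheme is confined. If it is, a bound
$b$ is computable in elementary time.
\end{proposition}
\begin{IEEEproof}
Each of the three quantities is the supremum of the number of marks in the words
of a regular language. For (C1), mark the computations along one branch of a term
that reaches a test. For (C2), mark a set that induces a path of $H(\pi)$. For
(C3), mark the first positions of the blocks of a relay. In a trimmed automaton,
the number of marks is unbounded if some cycle reads a mark, and is at most the
number of states otherwise. The automata arise from automata of polynomial size by
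a fixed number of Boolean operations and morphic images.
\end{IEEEproof}

\section{Undecidability of Opacity in Unconfined Schemes}

Fix $\Sch$ and a structure $\A$ that can count. We reduce from the halting problem
of deterministic two-counter machines \cite{minsky}. A \emph{configuration} is a
program location with two elements of $\A$. The machine has a total definable step
function $\nu$ on the set $\mathsf C$ of configurations. Increments use $s$,
decrements use its inverse where it exists, and halting configurations are fixed
points. With $c_0$ the initial configuration, the machine halts if and only if
$\nu^n(c_0)$ is halting for some $n$, and then for all larger $n$.

The control of an implementation can follow a path of $\Sch$, guess marks on it,
read a finite part of each visible input through its guards, and run a finite
automaton on all of this. So we may require that a secret or non-secret state be
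reached only by marked paths with a given MSO property.

\begin{lemma}\label{lem:c1}
If no $b$ satisfies (C1), current-state opacity for $\Sch$ over $\A$ is
undecidable.
\end{lemma}
\begin{IEEEproof}
Let $Y=\mathsf C$, with all fields initially $c_0$, and let all guards be true. A
computation nondeterministically selects one of its argument fields and applies
$\nu$ to it; there is one transition of $E$ for each combination of selections. A
computation without argument fields returns $c_0$. Each test has an additional
version that leads to a secret state, with the guard that some field is halting.
Let $Q_{ns}=\varnothing$.

Every field always holds some $\nu^k(c_0)$. A term of depth $n$ evaluates to
$\nu^k(c_0)$ with $k\ge n-1$ when the selections follow its deepest branch. Hence
there is a leak if and only if the machine halts.
\end{IEEEproof}

The other two reductions must bring chosen inputs to the tests that see them. Make
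$\mathsf C\cup\{\bot,\top\}$ a lattice in which $\bot$ is least and distinct
configurations have join $\top$. Let each field consist of three \emph{slots}
$0,1,2$ over this lattice, initially $\bot$. When an input is read, the control
decides whether it \emph{contributes} its configuration to a slot. Every
computation takes the slotwise join of its argument fields and of the contributions
of its argument inputs.

The \emph{view} of a test is the join of all fields and of the contributions of
its own inputs. By induction along the path, the view is the join of the
contributions of exactly those inputs that the test sees.

\begin{lemma}\label{lem:c2}
If no $b$ satisfies (C2), current-state opacity for $\Sch$ over $\A$ is
undecidable.
\end{lemma}
\begin{IEEEproof}
Let $Z=\mathsf C$ and $Q_{ns}=\varnothing$. The control marks some hidden inputs.
It is in a secret state exactly when they form an induced path $z_1,\ldots,z_n$ of
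$H(\pi)$, with the two ends flagged and with $z_k$ colored $k\bmod3$. This is an
MSO property. The input $z_k$ contributes to the slot given by its color. When the
ends are read, the guards require that $z_1=c_0$ and that $z_n$ be halting. Every
test requires the following: if slots $r$ and $r+1 \pmod 3$ of its view hold
configurations $c$ and $c'$, then $c'=\nu(c)$.

Since the path is induced, a test sees at most two marked inputs, and if it sees
two they are consecutive. Every consecutive pair is seen by some test. So the
guards of the tests say exactly that $z_{k+1}=\nu(z_k)$ for all $k<n$. As $n$ can
be arbitrarily large, there is a leak if and only if the machine halts.
\end{IEEEproof}

In the third reduction, each non-secret run checks only one step of the machine.

\begin{lemma}\label{lem:c3}
If no $b$ satisfies (C3), current-state opacity for $\Sch$ over $\A$ is
undecidable.
\end{lemma}
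\begin{IEEEproof}
Let $Z=\mathsf C$. The visible input at position $i$ consists of a configuration
$c(i)$ and finitely many marks. Some marks divide $w$ into blocks. Let $G'$ retain
the edges of $G(w)$ within a block or between neighboring blocks. The marking is
\emph{valid} if the other marks select an induced path $i_1,\ldots,i_n$ of $G'$,
flag its ends, and color $i_k$ by $k\bmod3$. By Lemma~\ref{lem:regular}, validity
and the successor relation of this path are MSO-definable.

The implementation is a disjoint union of two parts. The secret part follows any
path of $\Sch$. It is in a secret state exactly when the marking is valid,
$c(i_1)=c_0$, and $c(i_n)$ is halting. Its guards read only $x$.

The non-secret part follows any path $\pi$ and guesses two positions $i$ and $j$.
It is in a non-secret state exactly when the marking is valid,
$(i,j)=(i_k,i_{k+1})$ for some $k$, and $i,j$ lie in the scope of one cluster of
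$\pi$. Position $i$ and \emph{all} hidden inputs contribute to slot $0$. Position
$j$ contributes to slot $1$. Every test requires that slot $0$ of its view be a
configuration $c$, and that slot $1$ differ from $\nu(c)$.

We claim that such a path can be executed if and only if $c(j)\ne\nu(c(i))$. If
the inequality holds, give every hidden input the value $c(i)$. Conversely, in any
execution, two tests that see a common hidden input agree on slot $0$. Slot $0$ is
therefore constant on each cluster, and equals $c(i)$ on the cluster in question.
A test of that cluster that sees position $j$ yields the inequality.

Every pair $(i_k,i_{k+1})$ is an edge of $G(w)$, so it is checked by some path
with label $w$. Hence the leaks are exactly the secret observations with
$c(i_{k+1})=\nu(c(i_k))$ for all $k<n$. In particular, a leak implies that the
machine halts. If it halts, choose a relay of length at least two and greater than
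the running time. A shortest walk in $G'$ from the first block to the last is an
induced path that meets every block. Marking this path and writing
$c_0,\nu(c_0),\ldots$ along it gives a leak.
\end{IEEEproof}

Lemmas~\ref{lem:notions} and \ref{lem:c1}--\ref{lem:c3} give the following theorem.

\begin{theorem}\label{thm:undec}
If $\Sch$ is not confined and $\A$ can count, then current-state and infinite-step
opacity for $\Sch$, and initial-state opacity for $\Sch^{\#}$, are undecidable
over $\A$.
\end{theorem}

\section{Opacity of Confined Schemes}

Let $E$ implement a scheme that is confined with bound $b$. Notions defined for
paths of the scheme apply to paths of $E$ through their images. We first show that
leaks need few values. We then turn to verification, complexity and enforcement.

\subsection{A Cutoff on the Number of Values}

The first step decomposes comparison graphs. Fix $w$. The \emph{components} of a
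set $K$ of positions are the connected components of the subgraph of $G(w)$
induced by $K$.

\begin{definition}
Sets with at most one position have \emph{rank} $0$. A set $K$ has rank at most
$r+1$ if
\begin{itemize}
\item all its components have rank at most $r$, or
\item it can be \emph{split} as $K'\cup K''$, where every position of $K'$
precedes every position of $K''$, and both parts (possibly empty) have rank at
most $r$.
\end{itemize}
\end{definition}

We use the factorization forest theorem \cite{simon,kufleitner}. For a morphism
$\eta$ from $\Gamma^*$ to a finite monoid $\mathsf M$, every nonempty word has an
ordered tree of height at most $3|\mathsf M|$ with the following properties. Its
leaves spell the word. At each node with at least three children, the factors
spelled by the children are all mapped to the same idempotent.

\begin{lemma}\label{lem:rank}
There is a number $\rho$, computable from the scheme, such that every set of
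positions of every word has rank at most $\rho$.
\end{lemma}
\begin{IEEEproof}
By Lemma~\ref{lem:regular}, we can compute $\eta:\Gamma^*\to\mathsf M$ such that
adjacency of $i<j$ depends only on their labels and on the images of the factors
before, between and after them. Take a factorization tree of $w$. Consider a node
whose children spell $v_1,\ldots,v_m$, $m\ge3$, with idempotent $e$. Call
$v_2,\ldots,v_{m-1}$ its \emph{inner} children.

We claim that an edge between inner children joins equal or neighboring children.
Otherwise there is an edge from a position $i$ in $v_\alpha$ to a position $j$ in
$v_\beta$, with $2\le\alpha$ and $\alpha+2\le\beta\le m-1$. Write $w=uvu'$ with
$v=v_\alpha\cdots v_\beta$. Then $\eta(v)=e$, $\eta(u)e=\eta(u)$ and
$e\,\eta(u')=\eta(u')$.

In $uv^nu'$, let $i_k$ and $j_k$ be the copies of $i$ and $j$ in the $k$th copy of
$v$. For $k\le l$, the three factors determined by $i_k,j_l$ have the same images
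as those determined by $i,j$ in $w$. For the middle factor, this holds because at
least one whole child lies between $i$ and $j$. Thus $i_k$ and $j_l$ are adjacent.
The walk $i_1,j_2,i_2,j_3,\ldots,j_n$ is a relay for the blocks
$uv,v,\ldots,v,vu'$. For $n>b$ this contradicts (C3), and the claim follows.

Now let $K$ be a set of positions under this node. Two splits separate its parts
in $v_1$ and $v_m$ from the rest. By the claim, a component of the rest that meets
$n\ge2$ children gives a relay of length $n$: use these children as blocks, and
extend the outer two to the ends of $w$. So each component meets at most $b$
children, and at most $b-1$ splits separate them.

The rank therefore grows by at most $2+1+(b-1)$ at this node. At a binary node it
grows by at most $1$. We can take $\rho=3|\mathsf M|(b+2)$.
\end{IEEEproof}

The second step describes runs by finitely many formulas. Variables range over
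$X$, $Z$ or $Y$. Terms are built from variables and from the initial values and
update functions of $E$. An \emph{atom} is a guard of $E$ applied to terms of
depth at most $b$, or an equation $y=t$ with $t$ such a term.

By (C1), a test sees at most $B=(|V|+2)^{b+1}$ inputs. Call a formula \emph{small}
if it is built from atoms by conjunction and existential quantification, with
quantifier depth at most $bB$. We identify formulas that differ only in the names
of bound variables or in the order and repetition of conjuncts. By induction on
the depth, there are only finitely many small formulas in a given finite set of
free variables, and they can be listed.

\begin{lemma}\label{lem:small}
Let $U$ be a set of vertices of $H(\pi)$. Let $\chi$ be a conjunction of atoms
such that the members of $U$ occurring in any one atom are seen by a common test.
Then $\exists U\,\chi$ is equivalent to a small formula.
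\end{lemma}
\begin{IEEEproof}
Let $\ell\le B$ be the largest number of members of $U$ seen by one test. We
obtain quantifier depth at most $b\ell$ by induction on $\ell$. If $\ell=0$, then
$U$ is empty.

Otherwise, the quantifiers distribute over the connected components of $U$ in
$H(\pi)$, so assume that $U$ is connected. Take a shortest path in $U$ from a
member seen by the first test that sees $U$ to a member seen by the last such
test. It is induced, so it has at most $b$ vertices by (C2). The tests that see a
given input are consecutive, so every test that sees a member of $U$ sees a vertex
of this path. Quantify these vertices outermost. Each test sees at most $\ell-1$
of the remaining members, and the induction hypothesis applies.
\end{IEEEproof}

\begin{lemma}\label{lem:cut}
Let $\pi=\pi'\pi''$ be a path of $E$ with label $w$, cut immediately after its
$t$th observable transition. There are $W\subseteq V$ and small formulas
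$\varphi_1,\ldots,\varphi_p,\psi$ with these properties.
\begin{enumerate}
\item Whether $\pi''$ can be executed with given visible inputs depends on the
fields at the cut only through $W$.
\item For all $d$ and $\bar y$, the path $\pi'$ has an execution with visible
inputs $d_1,\ldots,d_t$ that leaves the values $\bar y$ in $W$ if and only if
\[
\varphi_1(d)\wedge\cdots\wedge\varphi_p(d)\wedge\psi(d,\bar y).
\]
\item The positions mentioned by any one of these formulas form a clique of $G(w)$
contained in $[1:t]$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
If $\pi''$ has no test, let $W=\varnothing$ and let $\psi$ be true. Otherwise let
$\tau$ be its first test. Let $W$ consist of the fields whose contents at the cut
flow, through copies and computations, into a field just before $\tau$. The guards
of $\pi''$ before $\tau$ are blind, which gives 1). The term $t_y$ held by
$y\in W$ at the cut is a subterm of a term held just before $\tau$. So it has
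depth at most $b$, and $\tau$ sees all its inputs.

The condition in 2) is the conjunction of the guards of $\pi'$, with terms
substituted, and the equations $y=t_y$ for $y\in W$, with the hidden inputs
existentially quantified. Form one group of conjuncts for each cluster of $\pi$.
It contains the guards of the tests of that cluster that lie in $\pi'$, and the
blind guards of $\pi'$ whose hidden input the cluster sees. The group of the
cluster of $\tau$ also receives the equations. Each remaining blind guard forms a
group of its own.

Different groups share no hidden input, so the quantifiers distribute over the
groups. A cluster gives a small formula by Lemma~\ref{lem:small}. The positions it
mentions lie in its scope; for the blind guards this uses the last condition of
Definition~\ref{def:scheme}. A single blind guard gives a formula with one
quantifier and at most one position. Let $\psi$ come from the cluster of $\tau$,
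and let the $\varphi_k$ come from the other groups.
\end{IEEEproof}

Only one formula, $\psi$, passes information across the cut, and it involves a
single clique. We use this to give many components the same values.

A set $K$ of positions is \emph{closed} if it contains every neighbor of $K$ in
$G(w)$ that lies between $\min K$ and $\max K$. The \emph{earlier neighbors} of
$K$ are its neighbors before $\min K$.

\begin{lemma}\label{lem:merge}
There is a function $F$, computable from $E$, with the following property. Let
$(w,d)$ be a leak and let $K$ be closed. Suppose that $d$ takes at most $n$ values
on the earlier neighbors of $K$, and at most $m$ values on each component of $K$.
Then there is a leak $(w,d')$ such that $d'$ agrees with $d$ outside $K$ and takes
at most $F(n,m)$ values on $K$.
\end{lemma}
\begin{IEEEproof}
Let $t=\max K$, and let $\bar o$ list the values on the earlier neighbors. For
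each component $C$, let $\bar v_C$ be an $m$-tuple listing the values of $d$ on
$C$, with repetitions if necessary. Call $(q,W,\bar y)$ \emph{reachable} if some
run whose observation is the first $t$ events of $(w,d)$ ends in $q$ with the
values $\bar y$ in $W$.

The \emph{profile} of $C$ consists of:
\begin{itemize}
\item the small formulas $\varphi$ for which $\varphi(\bar o,\bar v_C)$ holds;
\item the triples $(q,W,\psi)$, with $\psi$ small, such that $(q,W,\bar y)$ is
reachable for every $\bar y$ satisfying $\psi(\bar o,\bar v_C,\bar y)$.
\end{itemize}
The number of possible profiles has a computable bound in terms of $n$ and $m$.
Let $F(n,m)$ be $m$ times this bound.

Since $K$ is closed, a clique in $[1:t]$ either avoids $K$, or meets exactly one
component and otherwise consists of earlier neighbors. Fix a path to $Q_s$ that
can produce $(w,d)$, and apply Lemma~\ref{lem:cut} to it at $t$. Its formula
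$\psi$ meets at most one component. Choose one representative component for each
profile that occurs, making sure that this component, if it exists, is chosen.

Write $C^*$ for the representative of $C$. For each $i\in C$, fix an index $k(i)$
with $d_i=\bar v_C[k(i)]$, and put
\[
d'_i=\bar v_{C^*}[k(i)].
\]
Leave $d$ unchanged outside $K$. Then $d'$ takes at most $F(n,m)$ values on $K$.

Consider any formula $\gamma$ supplied by Lemma~\ref{lem:cut} at $t$, for any path
with label $w$. If its clique avoids $K$, the change does not affect it. If its
clique meets $C$, replace each position by the variable for the corresponding entry
of $\bar o$ or $\bar v_C$. This gives a small formula $\gamma^\circ$ with
\begin{equation}\label{eq:subst}
\gamma(d)\equiv\gamma^\circ(\bar o,\bar v_C),\qquad
\gamma(d')\equiv\gamma^\circ(\bar o,\bar v_{C^*}),
\end{equation}
where $\bar y$ stays free if it occurs. By the first part of the profile, every
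formula $\varphi_k$ has the same truth value on $d$ and on $d'$.

\emph{The secret path survives.} Its formulas $\varphi_k$ remain true. Its formula
$\psi$ is unaffected, because values on a representative do not change. The values
after $t$ do not change either. By Lemma~\ref{lem:cut}, the path can produce
$(w,d')$.

\emph{No non-secret run appears.} Suppose that a run along $\pi=\pi'\pi''$
produces $(w,d')$ and ends in $Q_{ns}$. Apply Lemma~\ref{lem:cut} to $\pi$. Let
$q$ be the state and $\bar y'$ the values in $W$ at the cut. All $\varphi_k$ hold
on $d'$, hence on $d$. So $(q,W,\bar y)$ is reachable whenever $\psi(d,\bar y)$
holds.

We also know that $\psi(d',\bar y')$ holds. If the clique of $\psi$ avoids $K$,
then $(q,W,\bar y')$ is reachable at once. If it meets $C$, then
$(q,W,\psi^\circ)$ belongs to the profile of $C$, and thus to that of $C^*$. By
(\ref{eq:subst}), $(q,W,\bar y')$ is again reachable, possibly along another path.
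By part 1) of Lemma~\ref{lem:cut}, the run that reaches it can be continued along
$\pi''$ with the visible inputs $d_{t+1},\ldots,d_{|w|}$. It then produces $(w,d)$
and ends in $Q_{ns}$, which is impossible for a leak.
\end{IEEEproof}

\begin{theorem}\label{thm:cutoff}
Let $E$ implement a confined scheme over any structure. From $E$ and $n\ge0$ one
can compute $N(n)$ such that, for every leak $(w,d)$ with $|w|\ge n$, there is a
leak $(w,d')$ that has the same first $n$ values and at most $N(n)$ distinct
values in all.
\end{theorem}
\begin{IEEEproof}
Put $g_0(n)=1$ and
\[
g_{r+1}(n)=\max\{F(n,g_r(n)),\ g_r(n)+g_r(n+g_r(n))\}.
\]
We prove the following by induction on $r$. If $K$ is closed, has rank at most
$r$, and its earlier neighbors carry at most $n$ values, then a leak can be
changed on $K$ alone into a leak with at most $g_r(n)$ values on $K$. This is
trivial for $r=0$.

Suppose that all components of $K$ have rank at most $r$. Since $K$ is closed,
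each component is closed, and its earlier neighbors are earlier neighbors of $K$.
Apply the induction hypothesis to the components one after another, and then apply
Lemma~\ref{lem:merge}. At most $F(n,g_r(n))$ values remain on $K$.

Suppose that $K$ splits into $K'$ and $K''$ of rank at most $r$. Both are closed.
The earlier neighbors of $K'$ are earlier neighbors of $K$, so we can first reduce
$K'$ to $g_r(n)$ values. An earlier neighbor of $K''$ lies in $K'$ or is an
earlier neighbor of $K$. So we can then reduce $K''$ to $g_r(n+g_r(n))$ values.

Finally, the interval $[n+1:|w|]$ is closed and has rank at most $\rho$ by
Lemma~\ref{lem:rank}. Take $N(n)=n+g_\rho(n)$.
\end{IEEEproof}

\subsection{Verification of Opacity}

Theorem~\ref{thm:cutoff} allows us to replace the visible inputs by finitely many
variables. Algorithm~\ref{alg:verify} treats these variables and the hidden inputs
symbolically.

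\begin{algorithm}
\caption{Current-State Opacity for a Confined Scheme}
\label{alg:verify}
\textbf{Step 1)} Delete the states of $E$ that lie on no path. Compute $N=N(0)$
and take variables $\bar v=(v_1,\ldots,v_N)$ over $X$.\par
\textbf{Step 2)} Build a graph on pairs $(q,\chi(\bar v,\bar y))$, starting from
the pairs $(q,\mathrm{true})$ with $q\in Q_s\cup Q_{ns}$. For a pair $(q,\chi)$, a
transition from $p$ to $q$ with label $a$, guard $\varphi$ and update $\xi$, and
$k\in[1:N]$, put
\[
\chi'=\exists z\,[\varphi(\bar y,v_k,z)\wedge\chi(\bar v,\xi(\bar y,v_k,z))].
\]
Add an edge from $(p,\chi')$ to $(q,\chi)$ labeled $(a,k)$. For a silent
transition, omit $v_k$ and use the label $\epsilon$. Identify formulas that are
equivalent in $\A$, and continue until nothing new appears.\par
\textbf{Step 3)} Let $J$ be the set of pairs whose state is in $Q_0$. For
$I\subseteq J$, let $\alpha_I(\bar v)$ say that $I$ is exactly the set of pairs in
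$J$ whose formula holds at the initial field values. Let $L_s(I)$ and $L_{ns}(I)$
be the regular languages that lead from $I$ to the pairs $(q,\mathrm{true})$ with
$q\in Q_s$ and $q\in Q_{ns}$, respectively.\par
\textbf{Step 4)} Answer ``opaque'' if and only if $L_s(I)\subseteq L_{ns}(I)$ for
every $I$ such that $\alpha_I$ is satisfiable.
\end{algorithm}

\begin{theorem}\label{thm:dec}
If $\A$ has a decidable first-order theory, then current-state, initial-state and
infinite-step opacity are decidable for implementations of confined schemes over
$\A$. The scheme may be part of the input.
\end{theorem}
\begin{IEEEproof}
By Lemma~\ref{lem:notions}, it suffices to justify Algorithm~\ref{alg:verify}.
Each formula generated in Step 2 says that a certain suffix of a path $\pi$ can be
executed from the field values $\bar y$. It is equivalent to the existentially
quantified conjunction of the guards of that suffix. Their terms have depth at
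most $b$, by (C1) for $\pi$. A hidden input seen by no test occurs in just one
blind guard, and Lemma~\ref{lem:small} applies to the others. The formula is thus
equivalent to a small formula in $\bar v,\bar y$. There are finitely many of
these, so Step 2 terminates.

By induction on length, a walk from $(p,\chi)$ to $(q,\mathrm{true})$ follows a
sequence of transitions from $p$ to $q$ whose condition of executability is
$\chi$. Conversely, every sequence of transitions that ends in $Q_s\cup Q_{ns}$
and has visible inputs among $\bar v$ gives such a walk. So, for values $\bar v$
satisfying $\alpha_I$, the words of $L_s(I)\setminus L_{ns}(I)$ describe exactly
the leaks with values among $\bar v$. By Theorem~\ref{thm:cutoff}, a leak of this
form exists for some $\bar v$ whenever any leak exists.
\end{IEEEproof}

Theorems~\ref{thm:undec} and \ref{thm:dec} and Proposition~\ref{pro:recognize}
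combine into the main result. Here we use that $\Sch^{\#}$ is confined exactly
when $\Sch$ is, since a shutdown adds no test and only an isolated position.

\begin{theorem}[Dichotomy]\label{thm:main}
Let $\A$ be a structure that can count and has a decidable first-order theory. For
every scheme $\Sch$, the following are equivalent, and it is decidable whether
they hold.
\begin{enumerate}
\item $\Sch$ is confined.
\item Current-state opacity for $\Sch$ over $\A$ is decidable.
\item Infinite-step opacity for $\Sch$ over $\A$ is decidable.
\item Initial-state opacity for $\Sch^{\#}$ over $\A$ is decidable.
\item All three properties are decidable for $\Sch$ over every structure with a
decidable first-order theory.
\end{enumerate}
\end{theorem}

\begin{remark}
Suppose that a model consists of all implementations of some family of schemes. If
its current-state opacity is decidable over $(\mathbb N;0,1,+1)$, then every
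scheme in the family is confined. The confined schemes themselves are handled by
one algorithm. They therefore form the largest such model, and the boundary is the
same for the successor function, Presburger arithmetic and the real field.
\end{remark}

\subsection{Complexity of Verification}

Let $\tow(0)=1$ and $\tow(k+1)=2^{\tow(k)}$. The class \textsc{Tower} contains the
problems decidable in time $\tow(e(n))$ for an elementary function $e$. Under
elementary reductions, it is \textsc{Tower}-complete to decide whether a given
Turing machine accepts the empty input in space $\tow(k)$, with $k$ given in unary
\cite{schmitz}. Our lower bound uses nested counters in the manner of Stockmeyer
\cite{stockmeyer}. The difficulty is to build them without creating long relays.

\begin{theorem}
Let $\A$ be infinite, with a first-order theory decidable in elementary time. Each
of the three opacity problems for implementations of confined schemes over $\A$ is
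\textsc{Tower}-complete, the scheme being part of the input. The lower bound uses
only equality and the constants $0,1$.
\end{theorem}
\begin{IEEEproof}
\emph{Upper bound.} The numbers $b$, $B$ and $\rho$ are elementary in the input
size. The number of small formulas, and hence $F$, is bounded by an elementary
number of exponentiations applied to the input size plus the number of variables.
The function $g_\rho$ composes $2^{O(\rho)}$ such bounds. Thus $N(0)$ and the
running time of Algorithm~\ref{alg:verify} are bounded by towers of elementary
height.

\emph{The schemes.} By Lemma~\ref{lem:notions}, it suffices to prove hardness for
current-state opacity. Let $\Sch_m$ have labels $1,\ldots,m$, fields
$y_1,\ldots,y_m$, and states $p_r,p_r'$ for $r\in[1:m]$, with $p_1$ initial. There
are three transitions with label $r$: a test loop at $p_r$, a test from $p_r$ to
$p_r'$ with the computation $y_r\leftarrow f(x)$, and a blind loop at $p_r'$. For
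$r<m$, blind silent transitions lead from $p_r$ and $p_r'$ to $p_{r+1}$. All other
instructions keep the fields unchanged.

The label of a path consists of $m$ \emph{segments}, $1^*2^*\cdots m^*$. No hidden
input is stored, and no edge of the comparison graph lies within a segment. So no
segment contains three consecutive blocks of a relay. Hence $\Sch_m$ is confined
with $b=3m$.

An implementation may store one input of its choice from each segment. It may
compare the stored inputs with the inputs of each later segment, up to the moment
when it stores one from that segment. Our visible inputs, called \emph{letters},
carry a symbol from a finite set and two elements of $\A$. The secret part accepts
every observation. The non-secret part guesses and verifies a violation of one of
the rules below, or of the regular format of the symbols. The leaks are then the
observations that obey all rules.

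\emph{Chains and tables.} A \emph{chain} of length $n$ is a sequence of designated
letters in one segment that carry $(a_1,a_2),(a_2,a_3),\ldots,(a_n,*)$, where
$a_1,\ldots,a_n$ are distinct and $*$ is arbitrary. A \emph{table} over this chain
is a later segment divided into rows. Each row has $n$ cells carrying
$a_1,\ldots,a_n$ in order, followed by a separator letter.

Given a chain, this shape is forced by the following rule for each chain letter
$(a,a')$. Every row has exactly one cell carrying $a$. This cell begins the row if
the chain letter is the first one. It is followed by the separator if the chain
letter is the last one, and by a cell carrying $a'$ otherwise. A violation is
found by storing one chain letter.

While holding $a$, a run can also compare the symbols of column $a$ in consecutive
rows, together with the symbols of their neighboring cells. We can thus force a
table to be an accepting computation of a Turing machine in space $n$. With bit
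and carry symbols, we can likewise force it to be a \emph{counter}, whose rows
list $0,\ldots,2^n-1$ in binary.

\emph{A longer chain.} Place two counters $T$ and $T'$ over the chain in
consecutive segments. Let the $k$th separator of $T$ carry $(u_k,u_k')$, and let
the $k$th separator of $T'$ carry a value $h_k$. Impose two rules.
\begin{itemize}
\item For every $k$, exactly one separator of $T'$ carries $u_k$. The next
separator of $T'$, if there is one, carries $u_k'$.
\item For every chain value $a$ and every $k$, row $k$ of $T$ and the row of $T'$
whose separator carries $u_k$ have the same bit in column $a$.
\end{itemize}
A violation of the first rule is found by storing a separator of $T$. For the
second, store a chain letter and scan $T$ while remembering the latest bit in its
column. Then store a separator, read the rest of $T$ blindly, and scan $T'$.

Different rows of a counter have different bit patterns. The rules therefore say
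exactly that $h_k=u_k$ for all $k$, that these values are distinct, and that
$u_k'=u_{k+1}$ for $k<2^n$. They can be satisfied because $\A$ is infinite. The
separators of $T$ now form a chain of length $2^n$.

Start with a one-letter chain and repeat this step $\ell$ times. Append a table
for the given Turing machine. The resulting implementation of $\Sch_{2\ell+2}$ has
polynomial size. It has a leak if and only if the machine accepts in space
$\tow(\ell)$.
\end{IEEEproof}

\begin{remark}
Every leak of the last implementation has at least $\tow(\ell)$ distinct values.
So the cutoff in Theorem~\ref{thm:cutoff} cannot be made elementary.
\end{remark}

\subsection{Enforcement of Current-State Opacity}

We finally consider supervisory control \cite{rw} by a supervisor that has the
intruder's observations. Silent transitions and the labels in a set
$\Gamma_u\subseteq\Gamma$ are uncontrollable. Any other event may be disabled,
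depending on its label and visible input. No nonblocking requirement is imposed.

A supervisor is then a nonempty prefix-closed set $R\subseteq(\Gamma\times X)^*$
that is closed under appending events of $\Gamma_u\times X$. The controlled system
has the runs of $E$ whose observations lie in $R$. Runs with equal observations
are kept or removed together. So, even when the intruder knows $R$, the controlled
system is current-state opaque exactly when $R$ contains no leak.

\begin{theorem}
Let $E$ implement a confined scheme over a structure with a decidable first-order
theory. It is decidable whether a supervisor of this kind enforces current-state
opacity. If one does, there is a largest one, $R^\uparrow$. From any
$w\in\Gamma^*$ one can compute a first-order formula defining
$\{d:(w,d)\in R^\uparrow\}$.
\end{theorem}
\begin{IEEEproof}
Call $(w,d)$ \emph{unsafe} if appending zero or more uncontrollable events can
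turn it into a leak. An enforcing supervisor contains no unsafe sequence.
Conversely, if the empty sequence is not unsafe, the sequences with no unsafe
prefix form an enforcing supervisor, which is therefore the largest. It remains to
define unsafety for a given $w=a_1\ldots a_n$.

Run Steps 1--3 of Algorithm~\ref{alg:verify} with $N=N(n)$. Let $\mathcal I$
consist of those $I$ for which $L_s(I)\setminus L_{ns}(I)$ meets the regular
language
\[
(a_1,1)\cdots(a_n,n)\,(\Gamma_u\times[1:N])^*.
\]
Theorem~\ref{thm:cutoff} preserves all labels and the first $n$ values of a leak.
Hence $(w,d)$ is unsafe if and only if
\[
\exists v_{n+1}\ldots\exists v_N\ \bigvee_{I\in\mathcal I}
\alpha_I(d_1,\ldots,d_n,v_{n+1},\ldots,v_N).
\]
The case $n=0$ decides existence. Negating these formulas for all prefixes of $w$
and taking their conjunction defines $R^\uparrow$ on $w$.
\end{IEEEproof}

\section{Conclusion}

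We have classified data-flow schemes by the decidability of opacity over decidable
theories that can count. Undecidability has exactly three sources: unbounded
computation on the state parameter, unbounded chains of hidden inputs, and
unbounded relays of comparisons across runs with the same label. When all three
are absent, leaks need only boundedly many values. Opacity can then be verified,
and current-state opacity can be enforced under a common observation, over any
decidable theory.

Two finer questions remain. Our schemes let a test read the whole state parameter,
and we have not classified restrictions that assign a smaller set of fields to
each guard. We have also not classified the unconfined schemes over structures
that cannot count, such as pure equality or a dense order.

\begin{thebibliography}{99}

\bibitem{bryans} J. W. Bryans, M. Koutny, L. Mazar\'e, and P. Y. A. Ryan,
``Opacity generalised to transition systems,'' \emph{Int. J. Inf. Secur.},
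vol.~7, no.~6, 2008.

\bibitem{yin} X. Yin, ``Opacity in discrete event systems: A perspective and
overview,'' arXiv:2602.22713, 2026.

\bibitem{dqy} W. Deng, D. Qiu, and J. Yang, ``Opacity of parametric discrete
event systems: Models, decidability, and algorithms,'' arXiv:2307.03870, 2023.

\bibitem{kf} M. Kaminski and N. Francez, ``Finite-memory automata,''
\emph{Theor. Comput. Sci.}, vol.~134, no.~2, 1994.

\bibitem{dl} S. Demri and R. Lazi\'c, ``LTL with the freeze quantifier and
register automata,'' \emph{ACM Trans. Comput. Log.}, vol.~10, no.~3, 2009.

\bibitem{nsv} F. Neven, T. Schwentick, and V. Vianu, ``Finite state machines for
strings over infinite alphabets,'' \emph{ACM Trans. Comput. Log.}, vol.~5, no.~3,
2004.

\bibitem{sra} L. D'Antoni, T. Ferreira, M. Sammartino, and A. Silva, ``Symbolic
register automata,'' in \emph{Proc. CAV}, 2019.

\bibitem{ddv} E. Damaggio, A. Deutsch, and V. Vianu, ``Artifact systems with data
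dependencies and arithmetic,'' \emph{ACM Trans. Database Syst.}, vol.~37, no.~3,
2012.

\bibitem{fmw} P. Felli, M. Montali, and S. Winkler, ``Linear-time verification of
data-aware dynamic systems with arithmetic,'' in \emph{Proc. AAAI}, 2022.

\bibitem{gggw} L. Geatti, A. Gianola, N. Gigante, and S. Winkler, ``Decidable
fragments of LTL$_f$ modulo theories (extended version),'' arXiv:2307.16840, 2023.

\bibitem{esfa} L. D'Antoni and M. Veanes, ``Extended symbolic finite automata and
transducers,'' \emph{Form. Methods Syst. Des.}, vol.~47, no.~1, 2015.

\bibitem{simon} I. Simon, ``Factorization forests of finite height,''
\emph{Theor. Comput. Sci.}, vol.~72, no.~1, 1990.

\bibitem{dumas} M. Dumas and A. Lopez, ``Well-quasi-ordered classes of bounded
clique-width,'' arXiv:2601.18571, 2026.

\bibitem{wu} Y.-C. Wu and S. Lafortune, ``Comparative analysis of related notions
of opacity in centralized and coordinated architectures,'' \emph{Discrete Event
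Dyn. Syst.}, vol.~23, no.~3, 2013.

\bibitem{buchi} J. R. B\"uchi, ``Weak second-order arithmetic and finite
automata,'' \emph{Z. Math. Logik Grundlagen Math.}, vol.~6, 1960.

\bibitem{minsky} M. L. Minsky, \emph{Computation: Finite and Infinite Machines}.
Prentice-Hall, 1967.

\bibitem{kufleitner} M. Kufleitner, ``The height of factorization forests,'' in
\emph{Proc. MFCS}, 2008.

\bibitem{schmitz} S. Schmitz, ``Complexity hierarchies beyond Elementary,''
\emph{ACM Trans. Comput. Theory}, vol.~8, no.~1, 2016.

\bibitem{stockmeyer} L. J. Stockmeyer, ``The complexity of decision problems in
automata theory and logic,'' Ph.D. dissertation, MIT, 1974.

\bibitem{rw} P. J. Ramadge and W. M. Wonham, ``Supervisory control of a class of
discrete event processes,'' \emph{SIAM J. Control Optim.}, vol.~25, no.~1, 1987.

\end{thebibliography}
\end{document}
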